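\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\hC}{\widehat C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On the ensemble Kalman inversion with a vanishing $\log$-barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

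\begin{abstract}
The ensemble Kalman inversion (EKI) solves inverse problems without derivatives of the forward model, and inequality constraints can be imposed on it through a $\log$-barrier. For nonlinear models, convergence is known when the problem is strongly convex and the penalty parameter is fixed. The limit then minimises the barrier functional and only approximates the constrained solution. We let the penalty parameter increase to infinity at an arbitrary speed, and prove that the continuous-time EKI approaches the Karush--Kuhn--Tucker points of the constrained problem itself. Neither the objective nor the constraints have to be convex, and no covariance inflation is required. Under a second-order sufficient condition, without strict complementarity, we obtain rates with sharp exponents. We also show that averaging the barrier over the ensemble keeps every particle feasible, with the same rate in the parameter space.
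\end{abstract}

\section{Introduction}
The parameters of a mathematical model usually have to be inferred from indirect and noisy data. If the model is only available as a simulation code, one wants to do this without differentiating it. The ensemble Kalman inversion (EKI) \cite{ILS,SS} serves this purpose by replacing derivatives with empirical covariances of a particle system. In many applications the parameters must also respect known bounds, and the model may be meaningless outside of them.

Hanu and Weissmann \cite{HW} impose such bounds by adding a $\log$-barrier of weight $1/\tau$ to the Tikhonov regularised EKI. Their convergence theorem concerns a fixed $\tau$, so the limit carries a bias. To remove the bias they propose to increase $\tau$ during the run, and they support this by numerical experiments. The resulting dynamics is singular, since the ensemble approaches the boundary of the feasible set, where the curvature of the barrier term blows up. This paper provides the convergence theory for that regime.

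\subsection{Literature overview}
The continuous-time EKI was analysed for linear models in \cite{SS,BW}, and Tikhonov regularisation was added in \cite{CST}. For nonlinear models without constraints, Chada and Tong \cite{CT} use additive inflation to reach approximate critical points, and they obtain rates under strong convexity. Weissmann \cite{W22} treats the flow as a perturbed gradient flow, again under strong convexity, and introduces the inflation used below. We adopt this point of view.

Constraints have been built into ensemble Kalman methods in \cite{ABLES,HV,CTV}. The barrier approach goes back to Chada, Schillings and Weissmann \cite{CSW}, who consider boxes and linear models. Its extension \cite{HW} to nonlinear models and convex constraints is the work closest to ours. More recently, Weissmann \cite{W26} introduced a subgradient EKI for convex regularisers, a class that includes indicator functions. The analysis there is for linear models, and it uses the covariance-weighted distance which we also use in Section~\ref{sec:rates}.

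Outside of EKI, steepest descent with a time-dependent barrier has been studied for convex programs in \cite{AC,AL}. We refer to \cite{FGW} for barrier methods in general, and to \cite{WO} for minimisers of the barrier functional in degenerate problems. From nonlinear programming we borrow the barrier estimate of the multipliers, the error bound of Hoffman \cite{Hof}, and the second-order condition under which Robinson \cite{Rob} proved stability of solutions. Our proof of convergence to a single point adapts the argument of {\L}ojasiewicz \cite{Loj}, in the form known for asymptotically autonomous equations \cite{CJ}.

\subsection{Preliminaries}
Let $y\in\R^K$ be a noisy observation of $G(u)$, where $G:\R^d\to\R^K$ is the forward map. The regularised potential is
\[
\Phi(u)=\tfrac12\|\Gamma^{-1/2}(G(u)-y)\|^2+\tfrac12\langle u,Ru\rangle ,
\]
with symmetric positive definite matrices $\Gamma$ and $R$. The regularisation parameter is absorbed in $R$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\preceq$ for the order on symmetric matrices. The letter $c$ denotes positive constants that may change from line to line. They may depend on the problem and on the solution under consideration, but never on time.

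\begin{assumption}\label{ass:G}
The map $G$ is differentiable and $DG$ is Lipschitz continuous.
\end{assumption}

\subsection{The constrained problem}
We want to minimise $\Phi$ over $\Omega=\{u\in\R^d: h_i(u)\le0,\ i=1,\dots,m\}$. The active set at $u\in\Omega$ is $I(u)=\{i:h_i(u)=0\}$.

\begin{assumption}\label{ass:h}
The functions $h_i:\R^d\to\R$ are continuously differentiable, and $|h_i(u)|\le c(1+\|u\|)$ on $\Omega$. The Mangasarian--Fromovitz condition holds: for every $u\in\Omega$ there is a unit vector $\zeta$ with $\langle\nabla h_i(u),\zeta\rangle<0$ for all $i\in I(u)$.
\end{assumption}

Let $L(u,\lambda)=\Phi(u)+\sum_i\lambda_ih_i(u)$ and
\[
\Lambda(u)=\{\lambda\in[0,\infty)^m:\ \nabla_uL(u,\lambda)=0,\ \lambda_ih_i(u)=0\text{ for all }i\}.
\]
A point $u\in\Omega$ is a Karush--Kuhn--Tucker (KKT) point if $\Lambda(u)\ne\emptyset$. Testing $\nabla_uL=0$ with $\zeta$ shows that $\Lambda(u)$ is compact. Where all $h_i$ are negative we define the barrier and the barrier functional
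\[
B(u)=-\sum_{i=1}^m\log(-h_i(u)),\qquad \Phi^b(u)=\Phi(u)+\tau^{-1}B(u).
\]

\begin{remark}\label{rem:HW}
Both assumptions follow from those of \cite{HW}. There the $h_i$ are convex and all negative at some point $u^\circ$. Hence they have affine minorants, and $\zeta$ can be taken parallel to $u^\circ-u$. The quadratic remainder bound in \cite[Assumption~2.1]{HW} implies Assumption~\ref{ass:G}, see Appendix~\ref{app}.
\end{remark}

\subsection{Our contribution}
The main theorem of \cite{HW} (Theorem~4.2 there) states that $\Phi^b-\min\Phi^b$ decays algebraically along the ensemble mean. It requires a fixed $\tau$, a strongly convex $\Phi$, convex constraints and an inflation factor that tends to one. Feasibility is guaranteed for the mean only. We improve on this as follows.
\begin{itemize}
\item For every nondecreasing penalty parameter $\tau_t\to\infty$, all accumulation points of the ensemble are KKT points of the constrained problem. No convexity and no inflation are needed. For analytic data and $\tau_t\ge(\log t)^q$ with $q>2$, the ensemble converges to a single KKT point (Theorem~\ref{thm:main}).
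\item We prove rates for every such $\tau_t$, allowing non-unique multipliers and the failure of strict complementarity (Theorem~\ref{thm:rates}). For $\tau_t=(1+t)^q$, the mean $\bar u_t$ and its limit $u_*$ satisfy
\[
\Phi(\bar u_t)-\Phi(u_*)\le c\,(1+t)^{-\min\{q,1,a\}}\qquad\text{for every }a<\kappa .
\]
Here $\kappa$ is an explicit measure of the curvature of the Lagrangian on the critical cone, assumed to be positive. None of $q$, $1$ and $\kappa$ can be increased in general. If the critical cone is trivial, the error is $O(1/\tau_{t/2})$, however fast $\tau_t$ grows.
\item We show that, at these rates, an active constraint can force particles of the scheme of \cite{HW} out of $\Omega$ at all large times (Proposition~\ref{prop:lower}). For bounded $\Omega$ we give a variant in which all particles stay feasible. It has the same convergence properties and, if the active gradients are linearly independent, the same rate in the parameter space.
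\end{itemize}
For fixed $\tau$, our estimates also double the exponent that the proof in \cite{HW} yields (Corollary~\ref{cor} and Remark~\ref{rem:compare}).

Section~\ref{sec:EKI} defines the two schemes. Section~\ref{sec:collapse} contains the bounds on the ensemble and the global existence of solutions. The main results are proved in Section~\ref{sec:conv}, their sharpness is shown in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} lists what remains open.

\section{Ensemble Kalman inversion with a barrier}\label{sec:EKI}
For particles $u_t^{(1)},\dots,u_t^{(J)}$, $J\ge2$, let $\bar u_t$ and $\bar G_t$ be the averages of the $u^{(j)}_t$ and of the $G(u_t^{(j)})$. Set $e_t^{(j)}=u_t^{(j)}-\bar u_t$ and
\[
\hC_t=\frac1J\sum_je_t^{(j)}(e_t^{(j)})^\top,\qquad
\hC_t^{u,G}=\frac1J\sum_je_t^{(j)}\big(G(u_t^{(j)})-\bar G_t\big)^\top,\qquad
\sigma_t^2=\sum_j\|e_t^{(j)}\|^2=J\tr\hC_t .
\]

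\subsection{Barrier at the mean and averaged barrier}
Let $\theta\in\{0,1\}$ and $v_t^{(k)}=\bar u_t+\theta e_t^{(k)}$. We study the system
\begin{equation}\label{eq:flow}
\begin{split}
\frac{\dd u_t^{(j)}}{\dd t}={}&-\hC_t^{u,G}\Gamma^{-1}\Big(\bar G_t-y+(1-\rho_t)\big(G(u_t^{(j)})-\bar G_t\big)\Big)\\
&-\hC_tR\big(\bar u_t+(1-\beta_t)e_t^{(j)}\big)-\frac1{\tau_tJ}\,\hC_t\sum_{k=1}^J\nabla B(v_t^{(k)})
\end{split}
\end{equation}
on the open set where $h_i(v^{(k)})<0$ for all $i$ and $k$.

For $\theta=0$ the barrier is evaluated at the mean. This is the scheme \cite[(2.15)]{HW} with the time-dependent penalty parameter of \cite[Section~5.1]{HW}. For $\theta=1$ the barrier is averaged over the particles, so $G$ is only evaluated at feasible points. This variant is motivated by a system that is displayed, but not analysed, in \cite[Section~2.2]{HW}, in which each particle feels its own barrier force. We apply the average of these forces to all particles, so that the barrier does not deform the ensemble.

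\begin{assumption}\label{ass:par}
The inflation factors $\rho_t\in[0,1]$ and $\beta_t\in[0,\bar\beta]$, where $\bar\beta<1$, are continuous in $t$. The penalty parameter $\tau_t>0$ is continuously differentiable and nondecreasing.
\end{assumption}

The choice $\rho_t=\beta_t=0$ switches the inflation off. The analysis in \cite{HW} is carried out for $\rho_t\to1$ and $\beta_t=0$.

\subsection{The initial ensemble}
We recall the subspace property, compare \cite{CST} and \cite[Lemma~2.5]{HW}.

\begin{lemma}[subspace property]\label{lem:sub}
Along a solution of \eqref{eq:flow} the span of the $e^{(j)}_t$ is constant, and the particles remain in the affine hull $\mathcal S$ of the initial ensemble.
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:flow} is a linear combination of the $e_t^{(k)}$ with coefficients that are continuous in $t$. So the matrix $X_t$ with columns $e_t^{(k)}$ solves a linear equation $\dot X_t=X_tY_t$, and it equals $X_0$ times an invertible matrix. The velocity of the mean lies in the range of $X_t$.
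\end{proof}

Choose orthonormal coordinates on $\mathcal S$, with origin at the minimiser of $\langle u,Ru\rangle$ on $\mathcal S$. In these coordinates \eqref{eq:flow} keeps its form, and so does $\Phi$ up to an additive constant. We therefore assume from now on that $\mathcal S=\R^d$, so that $\hC_t$ is invertible. If $\mathcal S\neq\R^d$, as happens for $J\le d$, all assumptions and conclusions are to be read for the problem restricted to $\mathcal S$.

The following uniform version of Assumption~\ref{ass:h} is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:CQ}
For every compact $D\subset\Omega$ there is $\delta_D>0$ with the following property. For each $u\in D$ there is a unit vector $\zeta$ such that, for all $i$ and all $v$ with $\|v-u\|\le\delta_D$,
\[
h_i(v)\le-\delta_D\qquad\text{or}\qquad\langle\nabla h_i(v),\zeta\rangle\le-\delta_D .
\]
\end{lemma}

\begin{assumption}\label{ass:init}
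We have $h_i(v_0^{(k)})<0$ for all $i$ and $k$. If $\theta=1$, then in addition $\Omega$ is bounded and $2\sigma_0\le\delta_\Omega$.
\end{assumption}

For $\theta=0$ this only asks for a strictly feasible initial mean. For $\theta=1$ the conditions on the ensemble can be met by shrinking it towards a strictly feasible mean. This does not change $\mathcal S$, and the required size depends neither on $G$ and $y$ nor on $\tau_t$.

\section{Ensemble collapse and global existence}\label{sec:collapse}
Assumptions~\ref{ass:G}, \ref{ass:h}, \ref{ass:par} and \ref{ass:init} are in force for the rest of the paper. By Peano's theorem, \eqref{eq:flow} has a maximal solution on some interval $[0,T)$. It is unique if the $\nabla h_i$ are locally Lipschitz. We fix any maximal solution and often drop the time index.

Set $\eps_t=1/\tau_t$ and $P_t=\hC_t^{-1}$. Let $A_t=(\hC_t^{u,G})^\top P_t$ be the statistical linearisation of $G$ (see, e.g., \cite{CCS}). The centred particles satisfy
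\begin{equation}\label{eq:e}
\dot e^{(j)}=-\hC\Big((1-\rho)A^\top\Gamma^{-1}\big(G(u^{(j)})-\bar G\big)+(1-\beta)Re^{(j)}\Big).
\end{equation}
As in the linear case \cite{BW}, this gives $\frac{\dd}{\dd t}\hC=-2\hC H\hC$, that is,
\begin{equation}\label{eq:P}
\dot P=2H,\qquad H:=(1-\rho)A^\top\Gamma^{-1}A+(1-\beta)R .
\end{equation}
We define multiplier estimates and a KKT residual by
\[
\lambda_{ik}=\frac{\eps}{J|h_i(v^{(k)})|},\qquad\lambda_i=\sum_k\lambda_{ik},\qquad
g=\nabla\Phi(\bar u)+\sum_{i,k}\lambda_{ik}\nabla h_i(v^{(k)}),
\]
and write $\lambda=(\lambda_1,\dots,\lambda_m)$. The mean solves $\dot{\bar u}=-\hC(g+\xi)$, where the gradient error is
\begin{equation}\label{eq:xi}
\xi=(A-DG(\bar u))^\top\Gamma^{-1}(\bar G-y)+DG(\bar u)^\top\Gamma^{-1}(\bar G-G(\bar u)).
\end{equation}
Finally, let $\bar B=\frac1J\sum_kB(v^{(k)})$. The energy $E=\Phi(\bar u)+\eps\bar B$ satisfies
\begin{equation}\label{eq:Edot}
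\dot E=-\langle g,\hC(g+\xi)\rangle+\dot\eps\bar B+\theta\sum_{i,k}\lambda_{ik}\langle\nabla h_i(v^{(k)}),\dot e^{(k)}\rangle .
\end{equation}

\begin{lemma}[upper bound]\label{lem:upper}
On $[0,T)$ we have $\hC_t\preceq c(1+t)^{-1}\Id$ and $\sigma_t\le\sigma_0$, and the particles are bounded.
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:P}, since $H\succeq(1-\bar\beta)R$.

Let $r^{(j)}=G(u^{(j)})-G(\bar u)-DG(\bar u)e^{(j)}$, so that $\|r^{(j)}\|\le c\sigma^2$. Then
\begin{equation}\label{eq:rem}
\bar G-G(\bar u)=\frac1J\sum_jr^{(j)},\qquad A-DG(\bar u)=\frac1J\sum_jr^{(j)}(Pe^{(j)})^\top .
\end{equation}
From $e^{(j)}(e^{(j)})^\top\preceq J\hC$ we get $\|P^{1/2}e^{(j)}\|^2\le J$, and therefore
\begin{equation}\label{eq:lin}
\|\bar G-G(\bar u)\|+\|(A-DG(\bar u))\hC^{1/2}\|\le c\sigma^2 .
\end{equation}

For $\theta=1$ the particles lie in the bounded set $\Omega$, so let $\theta=0$. We have $\|DG(u)\|\le c(1+\|u\|)$ and $\|u\|^2+\|G(u)-y\|^2\le c\,\Phi(u)$. Hence \eqref{eq:xi} and \eqref{eq:lin} give
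\[
\|\hC^{1/2}\xi\|^2\le c\sigma^4(1+\Phi(\bar u)).
\]
By Assumption~\ref{ass:h} the negative part $B^-$ grows at most logarithmically, so $\eps_0B^-\le\frac12\Phi+c_0$ for some $c_0$. Thus $\tilde E=E+c_0+1\ge1+\frac12\Phi(\bar u)$, and \eqref{eq:Edot} yields
\[
\frac{\dd\tilde E}{\dd t}\le\tfrac14\|\hC^{1/2}\xi\|^2+|\dot\eps|B^-(\bar u)\le c\,(\sigma^4+|\dot\eps|)\,\tilde E .
\]
Both $\sigma^4\le c(1+t)^{-2}$ and $|\dot\eps|=-\dot\eps$ are integrable. By Gronwall's lemma $\tilde E$ is bounded, and hence so is $\bar u$.
\end{proof}

If $\Omega$ is bounded, \eqref{eq:P} alone keeps the particles within distance $\sigma_0$ of $\Omega$. After a cut-off, Assumption~\ref{ass:G} is then only needed locally.

Lower bounds of order $1/t$ on the covariance appear in \cite[Lemma~4.4]{W22} and, for $\rho_t\to1$, in \cite[Lemma~3.2]{HW}. The next proof works for all inflation factors.

\begin{lemma}[lower bound]\label{lem:lower}
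On $[0,T)$ we have $P_t\preceq c(1+t)\Id$ and
\[
\|A_t-DG(\bar u_t)\|+\|\xi_t\|+(1+t)\|\dot e_t^{(j)}\|\le c(1+t)^{-1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lin}, $\|A-DG(\bar u)\|^2\le c(1+t)^{-2}\tr P$. Since $\bar u$ is bounded, \eqref{eq:P} gives
\[
\frac{\dd}{\dd t}\tr P\le c+c(1+t)^{-2}\tr P .
\]
Gronwall's lemma yields $\tr P\le c(1+t)$, and with it the bound on $A-DG(\bar u)$. The remaining bounds follow from \eqref{eq:xi}, \eqref{eq:lin} and \eqref{eq:e}.
\end{proof}

The next estimate controls the barrier force independently of the size of $\tau_t$ and of the distance to the boundary. It is the reason why we need no upper bound on the growth of $\tau_t$.

\begin{lemma}[multiplier bound]\label{lem:mult}
On $[0,T)$ we have $\sum_i\lambda_i\le c(1+\|g\|)$.
\end{lemma}
\begin{proof}
Let $D$ be the closure of $\{\bar u_t:t<T\}$ if $\theta=0$, and let $D=\Omega$ if $\theta=1$. In both cases $v^{(1)}\in D$ and $\|v^{(k)}-v^{(1)}\|\le2\theta\sigma_0\le\delta_D$. Take $\zeta$ from Lemma~\ref{lem:CQ} for $u=v^{(1)}$. If $h_i(v^{(k)})\le-\delta_D$, then $\lambda_{ik}\le\eps_0/\delta_D$. Writing $\sum'$ for the sum over the other pairs $(i,k)$, we obtain
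\[
-\|g\|\le\langle g,\zeta\rangle\le c-\delta_D\sum\nolimits'\lambda_{ik}.\qedhere
\]
\end{proof}

Since the particles are bounded, each term $-\log(-h_i(v^{(k)}))$ is bounded from below. Adding a constant to $B$ does not affect \eqref{eq:flow}, so we assume from now on that $\bar B\ge0$.

\begin{proposition}[existence and feasibility]\label{prop:ex}
We have $T=\infty$. In particular, the mean (for $\theta=0$) or every particle (for $\theta=1$) is strictly feasible at all times. Moreover,
\begin{equation}\label{eq:diss}
\dot E\le-\frac{\|g\|^2}{c(1+t)}+\frac c{(1+t)^{3/2}} .
\end{equation}
\end{proposition}
\begin{proof}
The first term in \eqref{eq:Edot} is at most $-\frac12\langle g,\hC g\rangle+\frac12\langle\xi,\hC\xi\rangle$, and the second is nonpositive. By Lemmas~\ref{lem:lower} and \ref{lem:mult}, the third is at most $c(1+\|g\|)(1+t)^{-3/2}$. The bounds on $\hC$ and $\xi$ and Young's inequality now give \eqref{eq:diss}.

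Hence $E$ is bounded and $\bar B\le c\tau_t$. If $T$ were finite, all $h_i(v^{(k)})$ would stay away from zero on $[0,T)$. The solution would then remain in a compact subset of the domain of \eqref{eq:flow}, which contradicts maximality.
\end{proof}

\section{Gradient flow structure and convergence to KKT points}\label{sec:conv}
In the proofs we use the time $s=\log(1+t)$. We write $f(s)$ for $f_t$ and a prime for $\dd/\dd s$. With $N=P_t/(1+t)$, the results of Section~\ref{sec:collapse} read
\begin{equation}\label{eq:log}
\begin{gathered}
N\bar u'=-g-\xi,\qquad N'=2H-N,\qquad c^{-1}\Id\preceq N\preceq c\,\Id,\\
\sigma+\|(e^{(j)})'\|+\|\xi\|\le c\,\ee^{-s/2},\qquad E'\le-c^{-1}\|g\|^2+c\,\ee^{-s/2}.
\end{gathered}
\end{equation}
Since $E\ge0$, the energy converges to a limit $E_\infty$, and
\begin{equation}\label{eq:L2}
\int_0^\infty\|g(s)\|^2\,\dd s<\infty .
\end{equation}

\subsection{Global convergence}

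\begin{lemma}[approximate KKT conditions]\label{lem:KKT}
At all times with $\|g\|\le1$ we have $\|\lambda\|\le c$ and
\begin{equation}\label{eq:aKKT}
\|\nabla_uL(\bar u,\lambda)\|\le\|g\|+c\sigma,\qquad
\lambda_i|h_i(\bar u)|\le\eps+c\sigma,\qquad
|E-\Phi(\bar u)|\le c\,\eps(1+|\log\eps|).
\end{equation}
Suppose that $\tau_t\to\infty$, $s_n\to\infty$ and $g(s_n)\to0$. Then every accumulation point $(u_*,\lambda^*)$ of $(\bar u(s_n),\lambda(s_n))$ satisfies $u_*\in\Omega$, $\lambda^*\in\Lambda(u_*)$ and $\Phi(u_*)=E_\infty$.

If $\theta=1$ and the $\nabla h_i$ are not locally Lipschitz, the term $c\sigma$ in the first bound of \eqref{eq:aKKT} is to be replaced by $o(1)$ as $s\to\infty$.
\end{lemma}
\begin{proof}
The bound on $\lambda$ is Lemma~\ref{lem:mult}. The first two bounds in \eqref{eq:aKKT} follow from $\|v^{(k)}-\bar u\|\le\theta\sigma$ and $\sum_k\lambda_{ik}|h_i(v^{(k)})|=\eps$. The third holds because $|h_i(v^{(k)})|=\eps/(J\lambda_{ik})\ge\eps/c$. The statement on accumulation points follows by passing to the limit, since $v^{(k)}\in\Omega$ and $\sigma,\eps\to0$.
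\end{proof}

\begin{theorem}[main convergence]\label{thm:main}
Let Assumptions~\ref{ass:G}, \ref{ass:h}, \ref{ass:par} and \ref{ass:init} hold, let $\theta\in\{0,1\}$ and let $\tau_t\to\infty$. Then every maximal solution of \eqref{eq:flow} is global and bounded, and it has the following properties.
\begin{enumerate}
\item The values $\Phi(\bar u_t)$ converge, and every accumulation point of $\bar u_t$ as $t\to\infty$ is a KKT point. If there are only finitely many KKT points, all particles converge to the same one.
\item Suppose that $G$ and the $h_i$ are real analytic in a neighbourhood of $\Omega$, and that $\tau_t\ge(\log t)^q$ for some $q>2$ and all large $t$. Then the particle trajectories have finite length and converge to a common KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence and boundedness were shown in Section~\ref{sec:collapse}.

(i) Let $s_n\to\infty$ and $\bar u(s_n)\to u_*$. By \eqref{eq:L2} there are $\tilde s_n\in[s_n,s_n+1]$ with $g(\tilde s_n)\to0$, and
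\[
\|\bar u(\tilde s_n)-\bar u(s_n)\|\le c\int_{s_n}^{s_n+1}(\|g\|+\|\xi\|)\,\dd s\to0 .
\]
Lemma~\ref{lem:KKT} shows that $u_*$ is a KKT point and that $\Phi(u_*)=E_\infty$. As $\bar u$ is bounded, $\Phi(\bar u)\to E_\infty$. The last claim holds because the set of accumulation points of a bounded continuous curve is connected, and $\sigma\to0$.

(ii) We remove the sign constraint on the multipliers by the classical device of writing them as squares. The function
\[
\mathcal L(u,z)=\Phi(u)+\sum_iz_i^2h_i(u),\qquad z\in\R^m,
\]
is analytic and does not depend on $\tau_t$. Along the solution put $z_i=\sqrt{\lambda_i}$, and let $c_1$ be a bound for $\|z\|$ at the times with $\|g\|\le1$. Let $Z$ be the set of all $(u,z)$ such that $u$ is an accumulation point of $\bar u$, $(z_i^2)_i\in\Lambda(u)$ and $\|z\|\le c_1$. This set is compact, and $\mathcal L=E_\infty$ on it.

The {\L}ojasiewicz inequality \cite{Loj} states that a function $f$ which is real analytic near $x_0$ satisfies $|f-f(x_0)|^\nu\le c\|\nabla f\|$ near $x_0$, for some $\nu\in(0,1)$. The exponent can always be increased. Covering $Z$ by finitely many such neighbourhoods, we find an open set $U\supset Z$ and $\nu\in(0,1)$ with
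\[
|\mathcal L-E_\infty|^\nu\le c\|\nabla\mathcal L\|\ \text{ on }U,\qquad\nu(q-1)\ge q/2 .
\]
The second condition can be met because $q>2$. By Lemma~\ref{lem:KKT} there is $\eta\in(0,1]$ such that $(\bar u,z)\in U$ whenever $s$ is large and $\|g\|\le\eta$. At these times, \eqref{eq:aKKT}, the identity $|\partial_{z_i}\mathcal L|^2=4\lambda_ih_i(\bar u)^2$ and the bound $\eps\le cs^{-q}$ give
\[
\|\nabla\mathcal L(\bar u,z)\|\le\|g\|+cs^{-q/2},\qquad|E-\mathcal L(\bar u,z)|\le cs^{1-q}.
\]
Thus $V=E-E_\infty+s^{1-q}$ satisfies
\begin{equation}\label{eq:V}
|V|^\nu\le c\,(\|g\|+s^{-q/2}).
\end{equation}
Since $V\to0$, \eqref{eq:V} also holds at the large times with $\|g\|>\eta$.

By \eqref{eq:log}, $V'\le-c^{-1}(\|g\|+s^{-q/2})^2$ for large $s$. In particular $V$ is eventually positive. Together with \eqref{eq:V} we obtain $(V^{1-\nu})'\le-c^{-1}\|g\|$, so $\|g\|$ is integrable. By \eqref{eq:log}, $\|\bar u'\|$ and $\|(e^{(j)})'\|$ are integrable as well, and the claim follows from (i).
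\end{proof}

\subsection{Rates of convergence}\label{sec:rates}
Suppose that $\rho_t\to\rho_*$ and $\beta_t\to\beta_*$, and define
\[
\mathcal H(u)=(1-\rho_*)DG(u)^\top\Gamma^{-1}DG(u)+(1-\beta_*)R .
\]
For a KKT point $u_*$ we abbreviate $I=I(u_*)$, $n_i=\nabla h_i(u_*)$ and $H_*=\mathcal H(u_*)$. The critical cone is
\[
\cK=\{\zeta\in\R^d:\ \langle\nabla\Phi(u_*),\zeta\rangle=0,\ \langle n_i,\zeta\rangle\le0\text{ for }i\in I\}.
\]
The rates are governed by
\[
\kappa=\inf\left\{\frac{\langle\zeta,\nabla_u^2L(u_*,\lambda^*)\zeta\rangle}{\langle\zeta,H_*\zeta\rangle}:\ \zeta\in\cK\setminus\{0\},\ \lambda^*\in\Lambda(u_*)\right\},
\]
with $\kappa=\infty$ if $\cK=\{0\}$. The condition $\kappa>0$ is the second-order sufficient condition, required for all multipliers as in \cite{Rob}.

\begin{assumption}\label{ass:loc}
We have $\tau_t\to\infty$, $\rho_t\to\rho_*$, $\beta_t\to\beta_*$ and $\bar u_t\to u_*$. The functions $\Phi$ and $h_i$ are $C^2$ near $u_*$, and $\kappa>0$. If $\theta=1$, the vectors $n_i$, $i\in I$, are linearly independent.
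\end{assumption}

For $\theta=0$ let $\chi=0$. For $\theta=1$ the mean has to leave room for the particles, so we compare it with a point that is shifted into $\Omega$. Choose vectors $n_i^\sharp$ with $\langle n_l,n_i^\sharp\rangle=\delta_{li}$ for $i,l\in I$, and set
\[
\chi=\sum_{i\in I}\Big(\max_k\langle n_i,e^{(k)}\rangle\Big)n_i^\sharp .
\]
In both cases $\chi$ is locally Lipschitz in $s$, $\|\chi\|\le c\theta\sigma$, and $\|\chi'\|\le c\theta\ee^{-s/2}$ almost everywhere. We measure the error by
\[
x=\bar u-u_*+\chi .
\]
The next lemma takes the place of strong convexity.

\begin{lemma}[growth inequality]\label{lem:growth}
Let Assumption~\ref{ass:loc} hold and let $0<b<\kappa$. For all large $s$,
\[
\langle g,x\rangle\ge b\langle x,H_*x\rangle+c^{-1}\dist(x,\cK)-c\,\eps-c\|g\|^2\|x\|^2-c\,\theta\ee^{-s}(1+\|g\|^2).
\]
\end{lemma}
\begin{proof}
Let $\delta=\|x\|+\theta\sigma$. Then $\delta\to0$, and $\bar u$ and all $v^{(k)}$ are within distance $c\delta$ of $u_*$. Let $\ell_i=\min_k|h_i(v^{(k)})|$, so that $\lambda_i\ell_i\le\eps$. For $i\notin I$ this gives $\lambda_i\le c\eps$. For $i\in I$ we take the maximum over $k$ in
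$h_i(v^{(k)})=\langle n_i,\bar u-u_*+\theta e^{(k)}\rangle+O(\delta^2)$
and obtain
\begin{equation}\label{eq:slack}
\langle n_i,x\rangle=-\ell_i+O(\delta^2),\qquad i\in I .
\end{equation}
Let $\lambda^*=\lambda^*(s)$ be the point of $\Lambda(u_*)$ closest to $\lambda$, and put
\[
\Delta=\|\lambda-\lambda^*\|,\qquad S=\sum_{i\in I}\lambda_i^*\ell_i\ge0,\qquad Q=\nabla_u^2L(u_*,\lambda^*).
\]
All estimates below are uniform in $\lambda^*$, because $\Lambda(u_*)$ is compact.

Since $\nabla\Phi(u_*)=-\sum_i\lambda_i^*n_i$, Taylor expansion of the gradients in $g$ at $u_*$ gives
\begin{equation}\label{eq:taylor}
\langle g,x\rangle\ge\sum_i(\lambda_i-\lambda_i^*)\langle n_i,x\rangle+\langle x,Qx\rangle-(c\Delta+o(1))\delta^2-c\theta\sigma\|x\| .
\end{equation}
By \eqref{eq:slack} and the bounds on $\lambda_i$ above, the sum is at least $S-c\eps-c\Delta\delta^2$.

Next we estimate the quadratic term. By Hoffman's bound \cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear equations and inequalities. From \eqref{eq:slack} we get $\langle n_i,x\rangle\le c\delta^2$ for $i\in I$, and $\langle\nabla\Phi(u_*),x\rangle=S+O(\delta^2)$. Therefore
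\begin{equation}\label{eq:hoff}
\dist(x,\cK)\le c\,(S+\delta^2).
\end{equation}
Fix $b_1\in(b,\kappa)$. The quadratic form of $Q-b_1H_*$ is nonnegative on $\cK$. Comparing $x$ with its projection onto $\cK$, whose norm is at most $\|x\|$, we find
\[
\langle x,Qx\rangle\ge b_1\langle x,H_*x\rangle-c\|x\|(S+\delta^2).
\]
As $x\to0$, \eqref{eq:taylor} becomes, for large $s$,
\begin{equation}\label{eq:pre}
\langle g,x\rangle\ge b_1\langle x,H_*x\rangle+\tfrac12S-c\eps-(c\Delta+o(1))\delta^2-c\theta\sigma\|x\| .
\end{equation}

Let $\eta\in(0,\frac12)$. By Lemma~\ref{lem:KKT} there is $\eta_1>0$ such that $\Delta\le\eta$ whenever $s$ is large and $\|g\|\le\eta_1$. By Lemma~\ref{lem:mult} we always have $\Delta\le c(1+\|g\|)$. Hence $\Delta\le\eta+c_\eta\|g\|^2$ for large $s$. Moreover,
\[
\tfrac12S\ge\eta c^{-1}\dist(x,\cK)-\eta\delta^2,\qquad
\theta\sigma\|x\|\le\eta\|x\|^2+c_\eta\theta\ee^{-s},\qquad
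\delta^2\le2\|x\|^2+c\theta\ee^{-s},
\]
where the first inequality comes from \eqref{eq:hoff}. Inserting these bounds in \eqref{eq:pre} gives the claim with $b_1$ in place of $b$, up to a loss $c\eta\|x\|^2$ in which $c$ is independent of $\eta$. For small $\eta$ this loss is at most $(b_1-b)\langle x,H_*x\rangle$.
\end{proof}

\begin{theorem}[rates]\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:loc} hold. For $0<a<\kappa$ define
\[
\omega_a(t)=(1+t)^{-a}\left(1+\int_0^t(1+r)^{a-1}\Big(\frac1{\tau_r}+\frac1{1+r}\Big)\dd r\right).
\]
Then the following bounds hold for all $t\ge0$.
\begin{enumerate}
\item For $\theta\in\{0,1\}$ we have $\max_j\|u_t^{(j)}-u_*\|^2\le c\,\omega_a(t)$.
\item For $\theta=0$ we have $\Phi(\bar u_t)-\Phi(u_*)\le c\,\omega_a(t)$.
\item For $\theta=0$ and $\cK=\{0\}$ we have $\|\bar u_t-u_*\|+|\Phi(\bar u_t)-\Phi(u_*)|\le c/\tau_{t/2}$.
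\end{enumerate}
If $\tau_t\ge c^{-1}(1+t)^q$ with $q>0$, then (i) and (ii) hold with $(1+t)^{-\min\{q,1,a\}}$ in place of $\omega_a(t)$.
\end{theorem}

Part (ii) does not follow from (i), because $\nabla\Phi(u_*)$ need not vanish.

\begin{proof}
In the time $s$ the rate function is
\[
\omega(s)=\ee^{-as}\Big(1+\int_0^s\ee^{ar}\big(\eps(r)+\ee^{-r}\big)\dd r\Big),
\]
and $\ee^{-as}+\ee^{-s}\le c\,\omega(s)$. It suffices to consider large $s$. The last sentence of the theorem follows by evaluating the integral, after increasing $a$ slightly if $a=\min\{q,1\}$.

(i) By Lemma~\ref{lem:lower}, $H\to H_*$. Hence \eqref{eq:log} gives $N\to2H_*$ and $N'\to0$. The function $W=\frac12\langle x,Nx\rangle$ therefore equals $(1+o(1))\langle x,H_*x\rangle$, and almost everywhere
\begin{equation}\label{eq:W}
W'=\tfrac12\langle x,N'x\rangle-\langle g,x\rangle-\langle\xi-N\chi',x\rangle .
\end{equation}
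We apply Lemma~\ref{lem:growth} with some $b\in(a,\kappa)$, and Young's inequality to the last term. This gives
\[
W'\le-(a-c\|g\|^2)W+c\big(\eps+\|\xi\|^2+\theta\ee^{-s}(1+\|g\|^2)\big).
\]
By \eqref{eq:L2} and Gronwall's lemma,
\[
W(s)\le c\,\omega(s)+c\,\theta\int_0^s\ee^{-a(s-r)}\ee^{-r}\|g(r)\|^2\,\dd r\le c\,\omega(s),
\]
where we used $\ee^{-a(s-r)}\ee^{-r}\le\ee^{-as}+\ee^{-s}$. The claim follows from $\|u^{(j)}-u_*\|\le\|x\|+c\sigma$.

(ii) Now $x=\bar u-u_*$ and $g=\nabla_uL(\bar u,\lambda)$. Put $\psi=\Phi(\bar u)-\Phi(u_*)$ and $\alpha=\frac12\ee^{-a}$, and fix a large $s$. In this part all integrals are over $[s-1,s]$. Since $\ee^{ar}\omega(r)$ is nondecreasing, we have for $r\in[s-1,s]$
\begin{equation}\label{eq:window}
\omega(r)\le\ee^a\omega(s),\qquad\|x(r)\|^2\le c\,\omega(s),\qquad\int(\eps+\|\xi\|^2)\le c\,\omega(s).
\end{equation}
Let $\hat s$ minimise $B(\bar u(\cdot))$ on $[s-1,s]$, and write $\hat u=\bar u(\hat s)$ and $\hat x=x(\hat s)$. On this interval, the function
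\[
\hat E=\psi+\eps\big(B(\bar u)-B(\hat u)\big)
\]
satisfies $\hat E\ge\psi$. Since $\eps'\le0$, it also satisfies $\hat E'\le-\langle g,N^{-1}(g+\xi)\rangle\le c\|\xi\|^2$. Thus
\begin{equation}\label{eq:avg}
\psi(s)\le\int\hat E+c\,\omega(s).
\end{equation}

To bound $\hat E$ we construct a comparison point. Choose $\zeta$ with $\langle n_i,\zeta\rangle\le-1$ for all $i\in I$, and set
\[
w=u_*+\alpha\hat x+M\|\hat x\|^2\zeta .
\]
For fixed $M>0$ and large $s$ we have $\|w-u_*\|\le\|\hat x\|$. Taylor's theorem then gives $h_i(w)\le\alpha h_i(\hat u)+(c-M)\|\hat x\|^2$ for $i\in I$, with $c$ independent of $M$. We fix $M=c$ and obtain $h_i(w)\le\alpha h_i(\hat u)<0$. For $i\notin I$ the same inequality holds by continuity, since $\alpha<1$. Expanding $\Phi$ in the same way, we conclude that
\begin{equation}\label{eq:w}
B(w)\le B(\hat u)+m\log(1/\alpha),\qquad\Phi(w)-\Phi(u_*)\le\alpha\psi(\hat s)+c\,\omega(s).
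\end{equation}

Concavity of the logarithm gives $\eps(B(\bar u)-B(w))\le\sum_i\lambda_i(h_i(\bar u)-h_i(w))$. By Taylor's theorem and Lemma~\ref{lem:mult},
\begin{equation}\label{eq:cmp}
\begin{split}
\Phi(\bar u)-\Phi(w)+\eps\big(B(\bar u)-B(w)\big)&\le L(\bar u,\lambda)-L(w,\lambda)\\
&\le\langle g,\bar u-w\rangle+c(1+\|g\|)\|\bar u-w\|^2 .
\end{split}
\end{equation}
With $f=\bar u-w$, \eqref{eq:log} shows that
\[
\langle g,f\rangle=-\big(\tfrac12\langle f,Nf\rangle\big)'+\tfrac12\langle f,N'f\rangle-\langle\xi,f\rangle .
\]
We have $\|f\|^2\le c\,\omega(s)$ on $[s-1,s]$, and $\int\|g\|\le c$. By \eqref{eq:window}, the integral of the right-hand side of \eqref{eq:cmp} is therefore at most $c\,\omega(s)$. Combining this with \eqref{eq:w} and \eqref{eq:avg} gives
\[
\psi(s)\le\alpha\psi(\hat s)+c\,\omega(s)
\]
for all $s$ beyond some $s_0$. Let $\Xi(s)=\max_{[0,s]}\psi^+/\omega$. Since $\alpha\omega(\hat s)\le\frac12\omega(s)$, we get $\Xi(s)\le\max\{\Xi(s_0),\frac12\Xi(s)+c\}$. So $\Xi$ is bounded, which is the claim.

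(iii) Here $\dist(x,\cK)=\|x\|$. Since $x\to0$ and $\xi\to0$, this term in Lemma~\ref{lem:growth} absorbs the first and the last term of \eqref{eq:W}. Hence $W'\le c\|g\|^2W-c^{-1}\sqrt W+c\eps$ for large $s$. By \eqref{eq:L2}, the function $\tilde W=W\exp(-c\int_0^s\|g\|^2)$ is comparable to $W$, and there are $c_1,c_2>0$ with
\[
\tilde W'\le-c_1\tilde W^{1/2}+c_2\eps .
\]
On $[s-\frac12,s]$ we have $\eps\le\bar\eps:=\eps(s-\frac12)$. So $\tilde W^{1/2}$ decreases there with speed at least $c_1/4$ whenever it exceeds $2c_2\bar\eps/c_1$. For large $s$ its value at $s-\frac12$ is less than $c_1/8$. It therefore reaches the level $2c_2\bar\eps/c_1$ by the time $s$, or starts below it, and cannot rise above it again. Finally, $s-\frac12\ge\log(1+t/2)$ for large $t$, so $\bar\eps\le1/\tau_{t/2}$. The bound on the values follows because $\Phi$ is locally Lipschitz.
\end{proof}

We now specialise to the setting of \cite{HW}, where the limit is unique and the rates are global.

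\begin{corollary}[strongly convex problems]\label{cor}
Let $\theta=0$, $\rho_t\to\rho_*$ and $\beta_t\to\beta_*$. Suppose that $\Phi$ is $\mu$-strongly convex and that the $h_i$ are convex.
\begin{enumerate}
\item If $\tau_t\to\infty$, all particles converge to the minimiser $u_*$ of $\Phi$ on $\Omega$. If moreover $\Phi$ and the $h_i$ are $C^2$ and $\tau_t=1+t$, then $\kappa\ge\mu/\|H_*\|$ and
\[
\Phi(\bar u_t)-\Phi(u_*)\le c(1+t)^{-\min\{a,1\}}\qquad\text{for every }a<\kappa .
\]
\item If $\tau_t=\tau$ is constant and $u_*^\tau$ minimises $\Phi^b$, then
\[
\Phi^b(\bar u_t)-\Phi^b(u_*^\tau)\le c(1+t)^{-\min\{a,1\}}\qquad\text{for every }a<\mu/\|\mathcal H(u_*^\tau)\| .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The minimiser $u_*$ is the only KKT point, and $\nabla_u^2L\succeq\mu\Id$ in the $C^2$ case. So (i) follows from Theorems~\ref{thm:main} and \ref{thm:rates}.

For (ii) let $V=\Phi^b(\bar u)-\Phi^b(u_*^\tau)$. Strong convexity gives $\|g\|^2\ge2\mu V$. Hence, for every $\eta\in(0,1)$,
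\[
V'=-\langle g,N^{-1}(g+\xi)\rangle\le-2(1-\eta)\mu\|N\|^{-1}V+c_\eta\ee^{-s}.
\]
This shows first that $V\to0$ and $\bar u\to u_*^\tau$. Then $N\to2\mathcal H(u_*^\tau)$, and the same inequality yields the rate.
\end{proof}

\begin{remark}\label{rem:compare}
For $\rho_*=1$ and $\beta_*=0$ we have $\mathcal H=R$, so both parts give every exponent below $\min\{\mu/\|R\|,1\}$. The exponent in \cite[Theorem~4.2]{HW} involves a non-explicit burn-in time. The last differential inequality in its proof yields at most $\frac12\min\{\mu/\|R\|,1\}$, and it concerns the biased point $u_*^\tau$. For constant inflation $\rho_t=\beta_t=\rho<1$, the number $\kappa$ is proportional to $1/(1-\rho)$. So for $\rho$ close to one, the choice $\tau_t=1+t$ tested in \cite{HW} solves the constrained problem with error $O(1/t)$.
\end{remark}

\section{Lower bounds and an example}\label{sec:sharp}

\subsection{The cost of the barrier and of feasibility}

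\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:rates} we have $\max_j\|u_t^{(j)}-u_*\|^2\ge c^{-1}(1+t)^{-1}$. If $\nabla\Phi(u_*)\ne0$, the following holds in addition.
\begin{enumerate}
\item For $\theta=0$, we have $\Phi(\bar u_t)-\Phi(u_*)\ge1/(c\tau_t)$ for all $t$ outside a set $\mathcal N$ with $\int_{\mathcal N}\frac{\dd t}{1+t}<\infty$.
\item At every large time at which all particles are feasible, $\Phi(\bar u_t)-\Phi(u_*)\ge c^{-1}(1+t)^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from $\max_j\|u^{(j)}-u_*\|^2\ge\tr\hC$ and Lemma~\ref{lem:lower}. For the others we use that the second-order sufficient condition implies quadratic growth \cite[Section~3.3]{BS}: $\Phi(u)-\Phi(u_*)\ge c^{-1}\|u-u_*\|^2$ for all $u\in\Omega$ near $u_*$.

(i) Fix $\lambda^*\in\Lambda(u_*)$, which is nonzero. Since $L(\bar u,\lambda^*)=\Phi(u_*)+O(\|\bar u-u_*\|^2)$, quadratic growth gives
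\[
\sum_i\lambda_i^*|h_i(\bar u)|\le c\,(\Phi(\bar u)-\Phi(u_*))
\]
for large times. If $\|g\|\le1$, then $|h_i(\bar u)|=\eps/\lambda_i\ge\eps/c$. By \eqref{eq:L2}, the set of $s$ with $\|g\|>1$ has finite measure.

(ii) The numbers $p_j=\langle\nabla\Phi(\bar u),e^{(j)}\rangle$ sum to zero. For large $t$ their mean square is at least $c^{-1}(1+t)^{-1}$, by Lemma~\ref{lem:lower}. Hence $p_j\le-c^{-1}(1+t)^{-1/2}$ for some $j$. If $u^{(j)}$ is feasible, then $\Phi(u_*)\le\Phi(u^{(j)})\le\Phi(\bar u)+p_j+c(1+t)^{-1}$.
\end{proof}

For $\kappa>1$, $\tau_t=1+t$ and $\nabla\Phi(u_*)\neq0$, the two schemes therefore compare as follows. In both, the largest distance of a particle from $u_*$ is exactly of order $t^{-1/2}$. For $\theta=0$ the error in $\Phi$ is $O(1/t)$, and at every large time some particle is infeasible. For $\theta=1$ all particles are feasible, and the error in $\Phi$ is exactly of order $t^{-1/2}$.

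\subsection{A quadratic forward map}
The next example shows that the restrictions of the exponent by $\kappa$ and by $1$ are necessary. Let
\[
d=2,\qquad G(u)=u_2^2,\qquad\Gamma=1,\qquad R=\Id,\qquad y<\tfrac12,\qquad h_1(u)=1-u_1 .
\]
The potential is strongly convex, $u_*=(1,0)$, the constraint is active with multiplier $1$, and $\cK=\{0\}\times\R$. Take $\theta=0$, $\rho_t=1$, $\beta_t=0$ and any admissible $\tau_t\to\infty$. Then $\kappa=1-2y$, which can be any positive number, and $\Phi(u)-\Phi(u_*)\ge\frac\kappa2u_2^2$ on $\Omega$.

Start from an ensemble with covariance $\Id$, and let $\gamma$ be the third central moment of its second coordinates. Rotating an equilateral triangle produces both $\gamma=0$ and $\gamma\ne0$. With $k_t=(1+2t)^{-1}$, equations \eqref{eq:P} and \eqref{eq:e} give $\hC_t=k_t\Id$ and $e_t^{(j)}=k_t^{1/2}e_0^{(j)}$. The second coordinate $x_t$ of the mean thus solves
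\[
\dot x=-k_tx-(2k_tx+\gamma k_t^{3/2})(x^2+k_t-y).
\]

Suppose first that $\gamma=0$ and $x_0\ne0$. Then $\dot x=-k_t(\kappa+2x^2+2k_t)x$, so $x_t^2\le x_0^2k_t^\kappa$. It follows that $k_t(x_t^2+k_t)$ is integrable, and therefore $x_t^2\ge c^{-1}k_t^\kappa$.

Suppose next that $\gamma y\neq0$. If we had $x_t=o(t^{-1/2})$, then $\dot x=(\gamma y+o(1))k_t^{3/2}$. Integration over $[t,\infty)$ would give $x_t=-(\gamma y+o(1))k_t^{1/2}$, a contradiction.

So for every $\kappa>0$ there is an example in which $\Phi(\bar u_t)-\Phi(u_*)$ is not $o(t^{-\min\{\kappa,1\}})$, whatever the choice of $\tau_t$.

\begin{remark}
The second obstruction comes from the skewness of the ensemble, and it can be avoided. Let $\theta=0$, $\rho_t=1$ and $G\in C^3$, and let the initial ensemble be symmetric about its mean. Then \eqref{eq:e} preserves the symmetry. The quadratic parts of the $r^{(j)}$ cancel in the second sum of \eqref{eq:rem}, so $\|\xi_t\|\le c/(1+t)$. In the estimates for the mean, the term $1/(1+r)$ in $\omega_a$ was only used to bound $\|\xi\|^2$. Hence Theorem~\ref{thm:rates}(ii) holds with $1/(1+r)^2$ in its place. For $\kappa>2$ and $\tau_t=(1+t)^2$ the error in $\Phi$ is then $O(t^{-2})$.
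\end{remark}

\section{Conclusion}\label{sec:concl}
With an increasing penalty parameter, the $\log$-barrier EKI approaches the KKT points of the constrained problem, without convexity or inflation. The penalty parameter may grow at any speed. The rate is determined by that speed, by the collapse of the ensemble and by the curvature of the Lagrangian on the critical cone. Averaging the barrier over the ensemble makes all particles feasible.

Three questions remain open. Our results are in continuous time and do not bound the cost of integrating \eqref{eq:flow}, which becomes stiff as $\tau_t$ grows. We do not know whether the logarithmic growth condition in Theorem~\ref{thm:main}(ii) can be dropped. Finally, the system of \cite[Section~2.2]{HW} with a separate barrier force for each particle is not covered, since \eqref{eq:P} fails for it.

\appendix
\section{Proofs of auxiliary results}\label{app}

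\begin{proof}[Proof of the last claim in Remark~\ref{rem:HW}]
Suppose that $r(v,u)=G(v)-G(u)-DG(u)(v-u)$ satisfies $\|r(v,u)\|\le b\|v-u\|^2$ for all $u$ and $v$. For every $\zeta$,
\[
(DG(v)-DG(u))\zeta=r(v+\zeta,u)-r(v,u)-r(v+\zeta,v).
\]
Taking $\|\zeta\|=\|v-u\|$ gives $\|DG(v)-DG(u)\|\le6b\|v-u\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:CQ}]
For $w\in D$ let $\zeta(w)$ be the unit vector from Assumption~\ref{ass:h}. By continuity there is $\delta(w)>0$ such that every $v$ with $\|v-w\|\le2\delta(w)$ satisfies
\[
h_i(v)\le-\delta(w)\ \text{ for }i\notin I(w),\qquad\langle\nabla h_i(v),\zeta(w)\rangle\le-\delta(w)\ \text{ for }i\in I(w).
\]
Cover $D$ by finitely many open balls with centres $w_l$ and radii $\delta(w_l)$, and put $\delta_D=\min_l\delta(w_l)$. If $u$ lies in the $l$-th ball, then $\zeta=\zeta(w_l)$ has the required property.
\end{proof}

\end{document}
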